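# MAXIMUM WEIGHT BALANCED INDUCED SUBGRAPHS ARE HARD IN GRAPHS WITHOUT FIVE DISJOINT ODD CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every even $n$, a graph $G$ with $O(n^3)$ nodes and no five node-disjoint odd cycles is constructed whose balanced induced subgraph polytope has a face affinely isomorphic to the correlation polytope of order $n$. For such graphs, therefore, this polytope has no linear or semidefinite extended formulation of polynomial size. Finding a maximum weight balanced induced subgraph, or equivalently a minimum weight odd cycle transversal, is NP-hard for them when the weights are given in binary. In contrast, the maximum weight stable set problem is known to be polynomially solvable whenever the number of disjoint odd cycles is bounded. The construction also shows that the stable set problem, with weights in binary, is NP-hard for graphs of maximum degree five in which no induced subgraph consists of four disjoint odd cycles. A variant with polynomially bounded weights shows that the balanced induced subgraph problem is NP-hard in a minor-closed class of signed graphs that omits a planar graph.

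**Key words.** polyhedral combinatorics, balanced subgraphs, odd cycle transversal, odd cycle packing, extended formulations

**AMS subject classifications.** 05C22, 68Q17, 90C27

**1. Introduction.** Small cutsets are one reason for a polytope associated with a graph to have a compact description. A shortage of odd cycles is another. We examine the second reason for the polytope of balanced induced subgraphs. We show that bounding the number of disjoint odd cycles, which makes the stable set problem tractable, gives neither a compact description of this polytope nor, unless P = NP, a polynomial algorithm for optimizing over it.

A *signed graph* is a graph $G=(V,E)$ with a sign $\sigma(e)\in\{1,-1\}$ on each edge. A cycle is *odd* if it has an odd number of negative edges, and a signed graph without odd cycles is *balanced*. In an unsigned graph all edges count as negative, so balanced means bipartite. We write BIS for balanced induced subgraph, and $P(G)$ for the convex hull of the incidence vectors of the node sets of the BISs of $G$. Given nonnegative integer node weights, the *maximum BIS problem* asks for a BIS of largest weight. Its complement is a minimum weight *odd cycle transversal*.

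Let $\operatorname{ocp}(G)$ be the largest number of node-disjoint odd cycles in $G$. For an unsigned graph, let $\operatorname{iocp}(G)$ be the largest $k$ such that some induced subgraph consists of $k$ disjoint odd cycles.

An *extended formulation* represents a polytope as an affine image of the feasible set of a linear or semidefinite program. Its *size* is the number of inequalities or the order of the matrix variable. The least size cannot increase when we pass to a face or an affine image. The *correlation polytope* is

$$\mathrm{COR}(n)=\operatorname{conv}\{\xi\xi^T \mid \xi\in\{0,1\}^n\}.$$

Barahona and Mahjoub [4] composed descriptions of $P(G)$ along two-node cutsets and obtained a formulation of linear size for series-parallel graphs. Such formulations are now known for every class of bounded treewidth [20]. There is also a polynomial formulation when a bounded set of nodes meets all odd cycles. Once the behavior of these nodes is fixed, what remains is a bipartite stable set problem, and the cases can be joined by the method of Balas [3]. Algorithms that combine small width with near balance appear in [11], [18].

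The next class to consider is that of bounded $\operatorname{ocp}$. It is strictly larger: certain grids in the projective plane have no two disjoint odd cycles, although no small set meets all their odd cycles [23]. For stable sets much is known here. A polynomial algorithm for $\operatorname{ocp}\le1$ follows from [2]. Compact formulations are known for $\operatorname{ocp}\le 1$ [8], and for bounded $\operatorname{ocp}$ together with bounded genus [7]. Fiorini, Joret, Weltge, and Yuditsky [12] gave a polynomial algorithm, for arbitrary weights, for every fixed bound on $\operatorname{ocp}$. Further classes closed under odd minors are treated in [6], [15].

The algorithm of [12] also solves the max-cut problem with nonnegative edge weights $w$ in these graphs. One subdivides each edge $e$ by two nodes of weight $2w(e)$ and gives each old node its weighted degree. Thus the two problems with which [4] compares the maximum BIS problem are both tractable for bounded $\operatorname{ocp}$. We know of no earlier result that decides the maximum BIS problem itself in this class. For stable sets in graphs of bounded $\operatorname{iocp}$, approximation schemes are known [5], [10], and we know of no earlier NP-hardness result.

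Finding $\mathrm{COR}(n)$ in a face is a standard route to lower bounds [13], and for planar graphs it is done with crossover gadgets [1]. The usual gadgets contain odd cycles of their own, so we cannot afford them. Our gadget is balanced, and by itself it transmits only one of its two signals. It transmits the other when its neighbors carry the complement of the first signal. All the complements are obtained through a single crosscap, and the gadgets are made to work one group at a time along a descending chain of faces. The edge crossings that remain all lie on one face of the drawing. Graphs with this last feature were used in a different way for counting perfect matchings [9], [24].

In §2 we pass from $P(G)$ to a polytope of labelings and describe some of its faces. In §3 we construct a signed graph $H_n$. In §4 we prove that $\operatorname{ocp}(H_n)\le3$, and in §5 we find $\mathrm{COR}(n)$ as a face of its labeling polytope. The main result, Theorem 6.1, follows in §6: for $\operatorname{ocp}\le4$, the polytope $P(G)$ has no polynomial formulation, and the maximum BIS problem with weights in binary is NP-hard. That section also gives consequences for stable sets and for integer programs with bounded subdeterminants. In §7 we obtain hardness with small weights for a different class.

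**2. Labelings.** A *labeling* of a signed graph $H=(V,E)$ is a map $c:V\to\{-1,0,1\}$ such that

$$c(u)c(v)\ne-\sigma(uv)\qquad\text{for all } uv\in E.$$

By Harary's theorem [17], a node set induces a balanced subgraph if and only if it is the support of a labeling. We encode $c$ by a 0–1 vector $z$, where $z(v^+)=1$ means $c(v)=1$ and $z(v^-)=1$ means $c(v)=-1$. Let $\Pi(H)$ be the convex hull of these vectors.

Define an unsigned graph $H^*$ on the nodes $v^+,v^-$, $v\in V$. It has the edges

(i) $v^+v^-$ for every node $v$;

(ii) $u^+v^-$ and $u^-v^+$ for every positive edge $uv$;

(iii) $u^+v^+$ and $u^-v^-$ for every negative edge $uv$.

Then $\Pi(H)$ is the stable set polytope of $H^*$. This is the signed form of the familiar reduction from odd cycle transversals to node covers. In particular, the inequalities

$$z(a)\ge0\quad (a\in V(H^*)),\qquad z(a)+z(b)\le1\quad (ab\in E(H^*)) \tag{2.1}$$

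are valid for $\Pi(H)$, and their 0–1 solutions are exactly the labelings.

LEMMA 2.1. *Let $H=(V,E)$ be a simple signed graph. One can construct in polynomial time a simple unsigned graph $G$ with $O(|V|+|E|)$ nodes, and a node $r$ of $G$, such that*

(i) *a face of $P(G)$ is affinely isomorphic to $\Pi(H)$;*

(ii) *$G-r$ arises from $H$ by subdividing edges and attaching pendant paths, and every cycle keeps its parity. In particular, $\operatorname{ocp}(G)\le\operatorname{ocp}(H)+1$.*

*Proof.* Add to $H$ a node $r$ and, for each $v\in V$, two nodes $v_+$ and $v_-$. Add the positive edges $vv_+$, $vv_-$, $rv_+$ and the negative edge $rv_-$. Then replace every positive edge, old or new, by a path of two negative edges. The result is $G$, and (ii) is clear.

Let $C_v$ be the odd cycle of $G$ that comes from $r,v_+,v,v_-$. The inequalities

$$x(r)\le1,\qquad x(w)\le1\ \ (w\text{ a subdividing node}),\qquad \sum_{u\in C_v}x(u)\le |C_v|-1\ \ (v\in V) \tag{2.2}$$

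are valid for $P(G)$. Consider a BIS that satisfies them all with equality. It contains $r$ and all subdividing nodes, and for each $v$ it misses exactly one of $v,v_+,v_-$. Since the subdividing nodes are present, balance may be tested in the graph before subdivision. Take a labeling $c$ of that graph with the given support and with $c(r)=1$. Then $c(v)=1$ if $v_-$ is missing, $c(v)=-1$ if $v_+$ is missing, and $c(v)=0$ if $v$ is missing.

Conversely, given a labeling of $H$, choose the missing nodes by the same rule. Giving label $1$ to $r$ and the remaining nodes $v_+$, and label $-1$ to the remaining nodes $v_-$, shows that we obtain a BIS. The correspondence is

$$z(v^+)=1-x(v_-),\qquad z(v^-)=1-x(v_+), \tag{2.3}$$

with $x(v)=z(v^+)+z(v^-)$. It is affine in both directions. □

LEMMA 2.2. $\operatorname{iocp}(H^*)\le\operatorname{ocp}(H)$.

*Proof.* Edges of types (i) and (ii) change the superscript, so a cycle of $H^*$ uses an even number of them. An odd cycle therefore uses an odd number of edges of type (iii). Dropping the superscripts gives a closed walk in $H$ with an odd number of negative edges, and this walk contains an odd cycle. If two disjoint cycles of $H^*$ have no edge between them, then their walks are node-disjoint, because $v^+$ and $v^-$ are adjacent. □

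We shall define faces of $\Pi(H)$ by turning some of the inequalities (2.1) into equations. There are three devices.

*Boolean nodes.* A node $a$ is made *Boolean* by the equation $z(a^+)+z(a^-)=1$. Its *value* is $z(a^+)$, which we also denote by $a$. A positive edge between Boolean nodes $a,b$ imposes exactly $a=b$. A negative edge imposes exactly $a=1-b$.

*Arrows.* Join Boolean nodes $a,b$ by a path $a,u,b$ of two positive edges, where $u$ is new, and require

$$z(u^-)=0,\qquad z(a^-)+z(u^+)=1.$$

Then $z(u^+)=a$. The only inequality of (2.1) on this path that is not yet implied is $z(u^+)+z(b^-)\le1$. So the arrow imposes exactly $a\le b$.

*Ordered crossings.* Let $a,b,a',b'$ be Boolean nodes. Take a new node $v$. For each $w\in\{a,b,a',b'\}$, join $w$ to $v$ by a path $w,u_w,v$ of two positive edges, where $u_w$ is new. Draw these paths around $v$ in the cyclic order $a,b,a',b'$. Require

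$$z(u_w^+)=0,\quad z(w^+)+z(u_w^-)=1,\quad z(u_w^-)+z(v^+)=1\qquad (w=a,a'),$$

$$z(u_w^-)=0,\quad z(w^-)+z(u_w^+)=1,\quad z(u_w^+)+z(v^-)=1\qquad (w=b,b').$$

These equations determine the coordinates of the new nodes, and they give $z(v^+)=a=a'$ and $z(v^-)=1-b=1-b'$. The only inequality of (2.1) on this subgraph that is not yet implied is $z(v^+)+z(v^-)\le1$. So the ordered crossing imposes exactly

$$a=a'\le b=b'. \tag{2.4}$$

An ordered crossing is a tree, and no edges cross in it. We summarize these observations.

LEMMA 2.3. *Suppose that $H$ consists of Boolean nodes, edges between them, arrows, and ordered crossings, and that these parts share only Boolean nodes. Then the above equations define a face $F_0$ of $\Pi(H)$. The extreme points of $F_0$ correspond bijectively to the 0–1 assignments to the Boolean nodes that satisfy the imposed relations. On $F_0$, every coordinate is an affine function of the values of the Boolean nodes.*

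**3. The construction.** A *junction* has nine Boolean nodes. Four of them are terminals: $s$ at the bottom, $s'$ at the top, $y$ on the left, and $y'$ on the right. The others are $s'',p,p',q,q'$. They are connected by two ordered crossings, which impose

$$p=p'\le s=s'',\qquad s''=s'\le q=q',$$

and by four arrows, which impose

$$p\le y\le q,\qquad p'\le y'\le q'.$$

Figure 1 shows a plane drawing, with the centers of the ordered crossings marked by `*`.

```
             s'
             |
       q ----*---- q'
      /      |      \
     y       s''     y'
      \      |      /
       p ----*---- p'
             |
             s
```

FIG. 1

The relations of a junction amount to $s=s'=s''$, $p=p'$, $q=q'$, and

$$p\le\min\{s,y,y'\},\qquad q\ge\max\{s,y,y'\}. \tag{3.1}$$

We call $e=q-p$ the *gap* of the junction. By (3.1),

$$e\ge|s-y|,\qquad e\ge|s-y'|. \tag{3.2}$$

The vertical signal always passes through a junction, but $y$ and $y'$ may differ. We say that the junction is *correct*, in a given 0–1 assignment, if

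$$y=y',\qquad p=\min\{s,y\},\qquad q=\max\{s,y\}.$$

A *closed* junction has an additional positive edge $yy'$, drawn above $s'$. Nothing will be attached to its top terminal. A junction without this edge is *open*.

Let $n\ge2$ be even. We use horizontal *rows* $j=1,\dots,n$, numbered upwards, and vertical *columns*

$$(i,t),\qquad 1\le i\le n,\quad -(n-1)\le t\le n-1,$$

equally spaced from left to right in lexicographic order. The columns with first index $i$ form *block* $i$. The signed graph $H_n$ has the following parts.

(a) A Boolean node $b_{i,t}$ where column $(i,t)$ meets row $i$, for all $i,t$.

(b) A junction $J(i,j,t)$, drawn in a small disc where column $(i,t)$ meets row $j$, whenever

$$i<j\le n\quad\text{and}\quad |t|\le n+1-j.$$

It is closed if $|t|=n+1-j$ and open otherwise.

(c) A Boolean node $L_j$ in each row $j$, to the left of all columns, and a Boolean node $T_i$ in each column $(i,0)$, above all rows.

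(d) Positive *column edges*. In column $(i,t)$, list $b_{i,t}$, then the junctions from bottom to top, and finally $T_i$ if $t=0$. Join consecutive members of the list, using the top and bottom terminals of the junctions.

(e) Positive *row edges*. In row $j$, list $L_j$, then the junctions from left to right, and finally $b_{j,-(n-1)}$. Join consecutive members of the list, using the right and left terminals of the junctions.

(f) Positive *chords* $b_{i,t}b_{i,t+2}$, for all $i$ and $-(n-1)\le t\le n-3$.

(g) The negative edges $T_iL_i$, for $1\le i\le n$.

The graph $H_n$ is simple, has $O(n^3)$ nodes, and has maximum degree four. Its only negative edges are those in (g). Two features of the layout will be used.

- Row $j$ has junctions only in the blocks $i<j$.
- In each such block, the junctions of row $j$ occupy at least three consecutive columns. The first and the last of these junctions are closed, and the others are open.

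**4. Disjoint odd cycles.** We first draw $H_n$ in the projective plane.

LEMMA 4.1. *The graph $H_n$ has a drawing in the projective plane with the following properties.*

(i) *Apart from common endnodes, edges meet only in transversal crossings of two chords.*

(ii) *One region of the drawing is incident with all these crossings.*

(iii) *A cycle is odd if and only if it is drawn as a noncontractible closed curve.*

*Proof.* Draw the row and column edges as straight segments. Row $j$ ends at the first column of block $j$, and the columns of block $i$ begin in row $i$. Hence row $j$ can cross column $(i,t)$ only if $i<j$. If $|t|\le n+1-j$, there is a junction at that place. Otherwise the column has ended below row $j$. A closed junction is the last member of its column, so its edge $yy'$ crosses nothing. Thus parts (a)–(e) form a plane graph.

Draw the chords of block $i$ as semicircles below row $i$. Nothing else lies below row $i$ in that block. Two chords cross exactly when their indices $t$ differ by one. The vertical ray that goes down from such a crossing meets nothing else. All these rays can be joined below the picture, so one region is incident with every crossing.

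Enclose the picture in a rectangle. Run a segment from each $L_j$ to the left side and from each $T_i$ to the top side. Their ends occur clockwise in the order

$$L_1,\dots,L_n,\ T_1,\dots,T_n.$$

We may therefore identify the rectangle with a disc in which the ends belonging to $L_i$ and $T_i$ are antipodal, for every $i$. Identifying antipodal boundary points gives the projective plane and completes the edges (g) without new crossings.

A closed curve is noncontractible exactly when it crosses the former boundary an odd number of times. Each negative edge crosses it once, and no positive edge crosses it. This proves (iii). □

We use two standard facts about the projective plane. Any two noncontractible closed curves meet, and the complement of a simple noncontractible closed curve is an open disc.

LEMMA 4.2. *Consider $k$ simple noncontractible closed curves in the projective plane. Suppose that they have finitely many intersection points, each a transversal crossing of exactly two curves. If one face of the arrangement is incident with all crossings, then $k\le3$.*

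*Proof.* It suffices to exclude $k=4$. Take a counterexample with the smallest number $\nu$ of crossings, and let $O$ be a face incident with all of them. The arrangement is a connected 4-regular graph with $\nu$ nodes and $2\nu$ edges. It has no loop, since each curve contains at least three crossings. Its faces are open discs, since it is connected and contains a simple noncontractible curve. By Euler's formula, it has $\nu+1$ faces.

Suppose that a face other than $O$ has length two. Pull one of its sides across the face and slightly past the other side. This removes two crossings and creates none. The curves stay simple and noncontractible, and no face is split. So one face is still incident with all crossings, contrary to the choice of $\nu$.

Hence each of the $\nu$ faces other than $O$ has at least three corners. The face $O$ has at least $\nu$ corners, and there are $4\nu$ corners in all. It follows that every face other than $O$ is a triangle, and that $O$ has exactly one corner at each crossing.

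Consecutive sides of a face lie on different curves, so every triangle determines a set of three curves. Two triangles with a common edge determine the same set, namely the curve of that edge and the curves that cross it at its two ends.

At a crossing $v$, the three corners outside $O$ are consecutive. Their triangles therefore determine a single set $S(v)$, which contains both curves through $v$. Every edge has a triangle on at least one side, since otherwise $O$ would have two corners at one of its ends. Thus adjacent crossings have the same set $S(v)$. By connectivity, one set of three curves contains all four, a contradiction. □

THEOREM 4.3. $\operatorname{ocp}(H_n)\le3$.

*Proof.* Take $k$ node-disjoint odd cycles and consider their curves in the drawing of Lemma 4.1. If a curve crosses itself, split it there into two closed curves and keep one that is noncontractible. Repeating this step, we obtain $k$ simple noncontractible closed curves.

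A split occurs only where both crossing chords belong to the same cycle, and no other cycle passes through such a point. So the resulting curves meet only in transversal crossings of two chords. By Lemma 4.1(ii), one face of their arrangement is incident with all these crossings. Lemma 4.2 gives $k\le3$. □

**5. The correlation polytope as a face.** Let $F_0$ be the face of $\Pi(H_n)$ given by Lemma 2.3. At an extreme point of $F_0$, the vertical terminals in column $(i,t)$ all have the value $b_{i,t}$. Because of the chords, this value depends only on $i$ and on the parity of $t$. Put $\xi_i=b_{i,0}$. Then

$$T_i=\xi_i,\qquad L_i=1-\xi_i. \tag{5.1}$$

On $F_0$, the odd columns of block $i$ need not carry the value $1-\xi_i$, because this value has to reach them along row $i$.

Let $e(i,j,t)$ be the gap of $J(i,j,t)$. For $1\le i\le n-1$, define

$$g_i=\sum_{j=i+1}^{n}\ \sum_{t=-(n+1-j)}^{n-j}\bigl(e(i,j,t)+e(i,j,t+1)-1\bigr),\qquad F_i=\{z\in F_{i-1}\mid g_i(z)=0\}.$$

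The affine function $g_i$ has one term for each pair of horizontally adjacent junctions in block $i$.

LEMMA 5.1. *Let $1\le i\le n-1$, and let $z$ be an extreme point of $F_0$ at which the odd columns of block $i$ have the value $1-\xi_i$. Then $g_i(z)\ge0$, with equality if and only if every junction of block $i$ is correct.*

*Proof.* Consider the junctions $J(i,j,t)$ and $J(i,j,t+1)$. Their vertical values are $s$ and $1-s$ for some $s\in\{0,1\}$. Their facing terminals are joined by a row edge, so they have a common value $y\in\{0,1\}$. By (3.2),

$$e(i,j,t)+e(i,j,t+1)\ \ge\ |s-y|+|(1-s)-y|\ =\ 1. \tag{5.2}$$

Hence $g_i(z)\ge0$. If all junctions of the block are correct, then (5.2) always holds with equality, and $g_i(z)=0$.

Conversely, suppose that $g_i(z)=0$. Then the inequality in (3.2) is tight for every horizontal terminal that faces another junction of block $i$. An open junction has such a neighbor on both sides. So it satisfies $|s-y|=e=|s-y'|$, and hence $y=y'$. A closed junction has such a neighbor on one side, and it satisfies $y=y'$ because of its additional edge. In both cases $y=y'$ and $q-p=|s-y|$. Together with (3.1), this gives $p=\min\{s,y\}$ and $q=\max\{s,y\}$. □

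LEMMA 5.2. *For $1\le i\le n-1$, the function $g_i$ is nonnegative on $F_{i-1}$. The set $F_i$ is a face of $\Pi(H_n)$, and its extreme points are the extreme points of $F_0$ at which all junctions of blocks $1,\dots,i$ are correct.*

*Proof.* We use induction on $i$. Let $z$ be an extreme point of $F_{i-1}$. All junctions of row $i$ lie in blocks $1,\dots,i-1$, so they are correct at $z$. For $i=1$ there are none. Thus the value of $L_i$ passes along the whole row, and (5.1) gives

$$b_{i,-(n-1)}=L_i=1-\xi_i.$$

Since $n-1$ is odd, all odd columns of block $i$ have the value $1-\xi_i$. So Lemma 5.1 applies at every extreme point of $F_{i-1}$. It shows that $g_i\ge0$ is valid for $F_{i-1}$, and it identifies the extreme points at which equality holds. Finally, a face of $F_{i-1}$ is a face of $\Pi(H_n)$. □

THEOREM 5.3. *The face $F_{n-1}$ of $\Pi(H_n)$ is affinely isomorphic to $\mathrm{COR}(n)$.*

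*Proof.* At an extreme point of $F_{n-1}$ all junctions are correct. Row $j$ therefore carries the value $1-\xi_j$ throughout, for every $j$, including $j=n$. Column $(i,t)$ carries $\xi_i$ for even $t$ and $1-\xi_i$ for odd $t$. In each junction, $p$ and $q$ are the minimum and the maximum of the row value and the column value. So the point is determined by $\xi=(\xi_1,\dots,\xi_n)$.

Conversely, for every $\xi\in\{0,1\}^n$ these rules give an assignment that satisfies all imposed relations and makes every junction correct. By Lemmas 2.3 and 5.2, it defines an extreme point of $F_{n-1}$.

The value of each Boolean node depends on at most two of the $\xi_i$. It is therefore an affine function of the entries of $\xi\xi^T$, and by Lemma 2.3 so is every coordinate. In the other direction, let $p_{ij}$ be the node $p$ of $J(i,j,0)$, for $i<j$. Its value is $\xi_i(1-\xi_j)$, so

$$\xi_i=b_{i,0},\qquad \xi_i\xi_j=b_{i,0}-p_{ij}. \tag{5.3}$$

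These two affine maps are inverse to each other on the extreme points, and hence on the polytopes. □

**6. Formulations and algorithms.** Let $G_n$ be the graph that Lemma 2.1 produces from $H_n$. We use two known bounds. Every linear extended formulation of $\mathrm{COR}(n)$ has size at least $1.5^n$ [19], and every semidefinite one has size $2^{\Omega(n^{2/13})}$ [21].

THEOREM 6.1. *For even $n\ge 2$, the simple unsigned graph $G_n$ has $N=O(n^3)$ nodes and satisfies $\operatorname{ocp}(G_n)\le4$, and a face of $P(G_n)$ is affinely isomorphic to $\mathrm{COR}(n)$. Moreover,*

(i) *every linear extended formulation of $P(G_n)$ has size $2^{\Omega(N^{1/3})}$, and every semidefinite one has size $2^{N^{\Omega(1)}}$;*

(ii) *with weights given in binary, the maximum BIS problem and the minimum weight odd cycle transversal problem are NP-hard for simple unsigned graphs with $\operatorname{ocp}\le4$.*

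*Proof.* The first assertion follows from Lemma 2.1 and Theorems 4.3 and 5.3. The two quoted bounds then give (i).

For (ii) we reduce from the unweighted max-cut problem [14]. Let $K$ be a graph on $\{1,\dots,n\}$. By adding an isolated node if necessary, we may assume that $n$ is even. Using (5.3) and (2.3), write

$$f=\sum_{ij\in E(K)}(\xi_i+\xi_j-2\xi_i\xi_j)$$

as an affine function of $x\in\mathbb R^{V(G_n)}$. Its maximum over the face $F$ of $P(G_n)$ that corresponds to $F_{n-1}$ is the size of a maximum cut of $K$.

Let $h_1$ be the sum of the slacks of the inequalities (2.2). Let $h_2$ be the sum of the slacks of those inequalities (2.1) that were made equations in the definition of $F_0$. Put $h_{i+2}=g_i$ for $1\le i\le n-1$, and $m=n+1$. By (2.3), we may regard $h_1,\dots,h_m$ as affine functions of $x$ with integer coefficients.

By Lemmas 2.1 and 5.2, each $h_a$ is nonnegative at every extreme point of $P(G_n)$ at which $h_1,\dots,h_{a-1}$ vanish. The extreme points at which all $h_a$ vanish are those of $F$.

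Let $B\ge1$ be an integer, polynomial in $n$, that bounds $|f|$ and all $|h_a|$ on 0–1 vectors. Put $M=4B+1$ and

$$\phi=f-\sum_{a=1}^{m}M^{m+1-a}h_a .$$

On $F$ we have $\phi=f\ge0$. Consider an extreme point of $P(G_n)$ outside $F$. The first $h_a$ that does not vanish there is at least $1$. With $d=m+1-a\ge1$, the sum subtracted from $f$ is at least

$$M^d-B\sum_{l=1}^{d-1}M^l\ \ge\ M^d\Bigl(1-\frac{B}{M-1}\Bigr)=\frac34M^d>B.$$

So $\phi<0$ at this point. Therefore the maximum of $\phi$ over $P(G_n)$ is the size of a maximum cut of $K$.

The coefficients of $\phi$ have $O(n\log n)$ bits and can be computed in polynomial time. We set aside the constant term and use the other coefficients as node weights. Every subset of a BIS is a BIS, so replacing negative weights by zero does not change the optimum. This proves (ii). □

Pelleriti and Pokutta [22] have recently shown that some $n$-node graphs have stable set polytopes whose semidefinite formulations need size $2^{\Omega(n)}$. These polytopes are projections of faces of $\mathrm{COR}(n)$. With their result, the semidefinite bound in (i) also becomes $2^{\Omega(N^{1/3})}$.

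Our next result shows that, unless P = NP, the theorem of [12] on weighted stable sets does not extend from $\operatorname{ocp}$ to $\operatorname{iocp}$.

THEOREM 6.2. *With weights given in binary, the maximum weight stable set problem is NP-hard for graphs with maximum degree at most five and $\operatorname{iocp}\le3$. There are arbitrarily large such graphs whose stable set polytopes require linear extended formulations of size $2^{\Omega(N^{1/3})}$, where $N$ is the number of nodes.*

*Proof.* The graph $H_n^*$ has $O(n^3)$ nodes and maximum degree five. By Lemma 2.2 and Theorem 4.3, $\operatorname{iocp}(H_n^*)\le3$. Its stable set polytope is $\Pi(H_n)$, so Theorem 5.3 gives the size bound. For NP-hardness, repeat the proof of Theorem 6.1(ii) in the variables $z$, leaving out $h_1$. □

The main theorem of [12] says that integer programs with a linear objective are polynomially solvable if the constraint matrix has bounded subdeterminants and at most two nonzero entries per row. This does not extend to separable quadratic objectives, unless P = NP.

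COROLLARY 6.3. *With nonnegative integer weights $w$ given in binary, it is NP-hard to solve*

$$\max\Bigl\{\sum_v w(v)\,c(v)^2\ \Bigm|\ -\mathbf 1\le Ac\le\mathbf 1,\ \ c\in\{-1,0,1\}^V\Bigr\},$$

*even if $A$ is a 0–1 matrix with two ones per row and all its subdeterminants have absolute value at most $16$.*

*Proof.* Let $A$ be the edge-node incidence matrix of $G_n$. The feasible vectors are the labelings of $G_n$, and the objective is the weight of the support. The subdeterminants of the incidence matrix of a graph $G$ have absolute value at most $2^{\operatorname{ocp}(G)}$ [16]. Now apply the reduction of Theorem 6.1. □

**7. A variant with small weights.** The weights in §6 are large because the complements $1-\xi_i$ become available one after another. If they are supplied directly, polynomial weights suffice. The number of disjoint odd cycles is then unbounded, but the graphs still lie in a very restricted class.

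A *signed minor* is obtained by deleting nodes and edges, reversing the signs of all edges in a cut, and contracting positive edges. Let $\mathcal C$ be the class of signed graphs that, after the deletion of at most one node, have a plane embedding in which every odd cycle contains a node of the outer face.

THEOREM 7.1. *The class $\mathcal C$ is closed under signed minors and omits a planar graph. The maximum BIS problem is NP-hard for simple unsigned graphs in $\mathcal C$, even if the weights are bounded by a polynomial in the number of nodes.*

*Proof.* Reversing the signs in a cut does not change the parity of any cycle. Under deletion or contraction in a plane graph, a surviving node of the outer face stays on that face, and every odd cycle of the minor comes from an odd cycle of the original graph. Contracting an edge at the exceptional node amounts to deleting a node of the plane part. So $\mathcal C$ is closed under signed minors.

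In every plane embedding of the octahedron, some triangle is disjoint from the outer face. Hence the disjoint union of two unsigned octahedra is a planar graph outside $\mathcal C$.

Let $H_n'$ consist of parts (a)–(e) of §3, together with the negative edges $b_{i,t}b_{i,t+1}$ drawn along row $i$. This is a plane graph, and all nodes $b_{i,t}$ lie on its outer face. Every odd cycle contains a negative edge, and hence one of these nodes. By Lemma 2.1(ii), the graph $G_n'$ produced from $H_n'$ belongs to $\mathcal C$.

On the face $F_0$ of $\Pi(H_n')$, adjacent columns of each block have complementary values. So the proof of Lemma 5.1 applies to all blocks at once. The function $g=g_1+\dots+g_{n-1}$ is nonnegative on $F_0$, and it vanishes at an extreme point exactly when all junctions are correct. At such a point, row $j$ carries the value $b_{j,-(n-1)}=1-\xi_j$. The proof of Theorem 5.3 now shows that $\{z\in F_0\mid g(z)=0\}$ is affinely isomorphic to $\mathrm{COR}(n)$, with the same formulas (5.3).

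Repeat the proof of Theorem 6.1(ii) with $m=3$ and $h_3=g$. The weights are then $O(BM^3)$, which is polynomial in $n$. □

Our results do not decide the maximum BIS problem for $\operatorname{ocp}\le3$, or the stable set problem for $\operatorname{iocp}\le2$. The NP-hardness proofs in §6 use exponentially large weights, so they say nothing about the unweighted problems for bounded $\operatorname{ocp}$ or $\operatorname{iocp}$.

REFERENCES

[1] P. ABOULKER, S. FIORINI, T. HUYNH, M. MACCHIA, AND J. SEIF, *Extension complexity of the correlation polytope*, Oper. Res. Lett., 47 (2019), pp. 47–51.

[2] S. ARTMANN, R. WEISMANTEL, AND R. ZENKLUSEN, *A strongly polynomial algorithm for bimodular integer linear programming*, in Proc. 49th ACM Symposium on Theory of Computing, 2017.

[3] E. BALAS, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998).

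[4] F. BARAHONA AND A. R. MAHJOUB, *Compositions of graphs and polyhedra I: Balanced induced subgraphs and acyclic subgraphs*, SIAM J. Discrete Math., 7 (1994), pp. 344–358.

[5] M. BONAMY, É. BONNET, N. BOUSQUET, P. CHARBIT, P. GIANNOPOULOS, E. J. KIM, P. RZĄŻEWSKI, F. SIKORA, AND S. THOMASSÉ, *EPTAS and subexponential algorithm for maximum clique on disk and unit ball graphs*, J. ACM, 68 (2021).

[6] M. CHOI, M. GORSKY, G. KIM, C. MCFARLAND, AND S. WIEDERRECHT, *Odd-cycle-packing-treewidth: On the maximum independent set problem in odd-minor-free graph classes*, arXiv:2511.10019, 2025.

[7] M. CONFORTI, S. FIORINI, T. HUYNH, G. JORET, AND S. WELTGE, *The stable set problem in graphs with bounded genus and bounded odd cycle packing number*, in Proc. 31st ACM-SIAM Symposium on Discrete Algorithms, 2020.

[8] M. CONFORTI, S. FIORINI, T. HUYNH, AND S. WELTGE, *Extended formulations for stable set polytopes of graphs without two disjoint odd cycles*, Math. Programming, 192 (2022).

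[9] R. CURTICAPEAN AND M. XIA, *Parameterizing the permanent: Hardness for fixed excluded minors*, in Proc. SIAM Symposium on Simplicity in Algorithms, 2022.

[10] Z. DVOŘÁK AND J. PEKÁREK, *Induced odd cycle packing number, independent sets, and chromatic number*, J. Graph Theory, 103 (2023).

[11] S. FIORINI, J. P. GOLLIN, T. HUYNH, S. KEIL, O. KWON, S. OUM, R. SHARMA, AND S. WELTGE, *Combinatorial optimization with bounded subdeterminants*, arXiv:2611.13065, 2026.

[12] S. FIORINI, G. JORET, S. WELTGE, AND Y. YUDITSKY, *Integer programs with bounded subdeterminants and two nonzeros per row*, J. ACM, 72 (2025); arXiv:2106.05947.

[13] S. FIORINI, S. MASSAR, S. POKUTTA, H. R. TIWARY, AND R. DE WOLF, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015).

[14] M. R. GAREY, D. S. JOHNSON, AND L. STOCKMEYER, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), pp. 237–267.

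[15] J. P. GOLLIN AND S. WIEDERRECHT, *Structure and algorithms for graphs excluding grids with small parity breaks as odd-minors*, arXiv:2304.04504, 2023.

[16] J. W. GROSSMAN, D. M. KULKARNI, AND I. E. SCHOCHETMAN, *On the minors of an incidence matrix and its Smith normal form*, Linear Algebra Appl., 218 (1995), pp. 213–224.

[17] F. HARARY, *On the notion of balance of a signed graph*, Michigan Math. J., 2 (1953), pp. 143–146.

[18] L. JAFFKE, L. MORELLE, I. SAU, AND D. M. THILIKOS, *Dynamic programming on bipartite tree decompositions*, in Proc. 18th International Symposium on Parameterized and Exact Computation, 2023.

[19] V. KAIBEL AND S. WELTGE, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete Comput. Geom., 53 (2015), pp. 397–401.

[20] P. KOLMAN, M. KOUTECKÝ, AND H. R. TIWARY, *Extension complexity, MSO logic, and treewidth*, arXiv:1507.04907, 2015.

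[21] J. R. LEE, P. RAGHAVENDRA, AND D. STEURER, *Lower bounds on the size of semidefinite programming relaxations*, in Proc. 47th ACM Symposium on Theory of Computing, 2015.

[22] N. PELLERITI AND S. POKUTTA, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.

[23] B. REED, *Mangoes and blueberries*, Combinatorica, 19 (1999), pp. 267–296.

[24] D. M. THILIKOS AND S. WIEDERRECHT, *Killing a vortex*, J. ACM, 71 (2024).
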